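# A Dimension-Free O(1/ε) Algorithm for Monotone Equilibrium Problems and General Variational Inequalities under an Unknown Smooth Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth monotone equilibrium problems in Hilbert space whose bifunction is convex in its second variable only after an unknown change of variables. This transformation is bi-Lipschitz, with Lipschitz derivative and convex range. On a bounded set, we reach residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations of the bifunction and its partial gradient. The order in $\varepsilon$ is optimal. The constant is independent of the dimension, but exponential in a measure of the nonlinearity. Strongly monotone problems are solved at a linear rate. The algorithm never evaluates or inverts the transformation.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. For a bifunction $\Theta:C\times C\to\mathbb R$ and mappings $\mathbb B,\phi:C\to H$, we use the following terms, where each inequality is required for all $x,y\in C$:

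(i) $\Theta$ is *monotone* if $\Theta(x,y)+\Theta(y,x)\le0$;

(ii) $\Theta$ is *$\mu$-strongly monotone*, $\mu>0$, if $\Theta(x,y)+\Theta(y,x)\le-\mu\|x-y\|^2$;

(iii) $\mathbb B$ is *$\zeta$-inverse strongly $\phi$-monotone*, $\zeta>0$, if $\langle\mathbb Bx-\mathbb By,\phi(x)-\phi(y)\rangle\ge\zeta\|\mathbb Bx-\mathbb By\|^2$.

The equilibrium problem [1] asks for $x^*\in C$ with
$$\Theta(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$
The general variational inequality [2] asks for $x^*\in C$ with
$$\langle\mathbb Bx^*,\phi(y)-\phi(x^*)\rangle\ge0,\quad\forall y\in C.\tag{2}$$
Pan, Kang, and Kwun [3], like Yao, Chen, and Liou [4], sought a solution of (2) whose image under $\phi$ solves a generalized equilibrium problem. Their aim was to admit a nonlinear transformation in split problems. In [3], $\phi$ is strongly monotone and $\phi(C)=C$. Each of the two problems then has the form (1) with
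$$\Theta(x,y)=\theta(\phi(x),\phi(y)),\tag{3}$$
where $\theta$ is monotone and convex in its second variable. For (2), take $\theta(u,v)=\langle\mathbb B\phi^{-1}(u),v-u\rangle$.

The iteration in [3] prescribes $\phi(x_{n+1})$, so it inverts $\phi$ at every step. Later methods also use the transformation, through a resolvent [5], its Jacobian [6], or inner least-squares problems [7]. Without such access, (1) is a nonconvex problem. For minimization, where $\Theta(x,y)=f(y)-f(x)$, Fatkhullin, He, and Hu [8] proved global rates without knowing $\phi$. For zero-sum games, Kalogiannis et al. [9] obtained polynomial rates with a regularizer built from the transformation. In both cases $\Theta(x,y)+\Theta(y,x)=0$, and there is an objective or a duality gap on which to descend. For a general monotone bifunction the gap $\sup_y\Theta(y,x)$ involves a nonconcave maximization. We know of no earlier dimension-free bound for this case without access to $\phi$.

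Our purpose is to prove such a bound. Suppose that $\Theta$ is smooth, that $\phi$ is bi-Lipschitz with Lipschitz derivative and convex range, and that $C$ is bounded. Theorem 6 reaches residual $\varepsilon$ with $O(1/\varepsilon)$ queries of $\Theta$ and its partial gradient, which is the optimal order even for $\phi=I$. Compared with [3], we add smoothness and drop the monotonicity of $\phi$. The constant is $m^{O(m)}$, where $m$ grows with the distortion and curvature of $\phi$ and with the diameter of $C$. We do not know whether this exponential factor is necessary.

Corollary 7 treats the common solution problem of [3] under these assumptions. Proposition 8 explains why the bifunction has to be used. For $\phi=I$, an equilibrium problem can be replaced by an associated monotone operator [10]. For unknown $\phi$, this replacement can cost exponentially many queries.

The algorithm learns a path to the solution. The path of preimages of a straight line solves an unknown differential equation, whose Picard operator is a contraction in Bielecki's weighted norm [11]. Each failure of a local solver gives a linear inequality for the residual of that operator. A perceptron [12] with the fractional weights of [13] bounds the number of failures. The local solver adapts anchored extragradient methods [14, 15]. Preimages of segments and Moreau envelopes are used as in [8], and the frequency-domain argument in Lemma 3 is in the tradition of [16].

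## 2. Preliminaries

We make the following assumptions. Differentiability means Fréchet differentiability on a neighborhood of $C$.

(C1) $\phi:C\to H$ is differentiable, $\phi(C)$ is convex, and there are $\kappa\ge1$ and $\beta>0$ such that, for $x,y\in C$,
$$\|x-y\|\le\|\phi(x)-\phi(y)\|\le\kappa\|x-y\|,\qquad\|\phi'(x)-\phi'(y)\|\le\beta\|x-y\|.$$

(C2) $\Theta$ is given by (3), where $\theta$ is monotone, vanishes on the diagonal, and is convex in its second variable.

(C3) Each $\Theta(x,\cdot)$ is differentiable. Its gradient $\nabla_2\Theta(x,\cdot)$ and the mapping $V(x)=\nabla_2\Theta(x,x)$ are $L$-Lipschitz on $C$.

The lower Lipschitz constant 1 in (C1) is a normalization. A *query* at $(x,y)\in C\times C$ returns $\Theta(x,y)$ and $\nabla_2\Theta(x,y)$. The algorithm knows $C$ and the constants, but not $\phi$ or $\theta$. Only queries are counted. We write $\mathcal R=V+N_C$.

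**Lemma 1.** *Let $f$ be differentiable with $f\circ\phi^{-1}$ convex. Let $q,z\in C$ and $b\in\nabla f(q)+N_C(q)$. Then*
$$f(z)-f(q)\ge-\kappa\|b\|\|z-q\|,\tag{4}$$
$$f(z)-f(q)\ge\langle b,z-q\rangle-\beta\|b\|\|z-q\|^2.\tag{5}$$

*Proof.* For $s\in(0,1]$, set $q_s=\phi^{-1}((1-s)\phi(q)+s\phi(z))$. Then $\|q_s-q\|\le\kappa s\|z-q\|$. Both $\phi(q_s)$ and $\phi(q+s(z-q))$ lie within $\frac12\beta s\|z-q\|^2$ of $\phi(q)+s\phi'(q)(z-q)$. Hence $\|q_s-q-s(z-q)\|\le\beta s\|z-q\|^2$. By convexity,
$$s(f(z)-f(q))\ge f(q_s)-f(q)\ge\langle b,q_s-q\rangle+o(s).$$
Divide by $s$ and let $s\downarrow0$. □

Thus $x$ solves (1) if and only if $0\in\mathcal Rx$. Applying (5) to $\Theta(x,\cdot)$ and $\Theta(x',\cdot)$ and adding gives
$$\langle a-a',x-x'\rangle\ge-\beta(\|a\|+\|a'\|)\|x-x'\|^2,\quad a\in\mathcal Rx,\ a'\in\mathcal Rx'.\tag{6}$$

**Lemma 2.** *Fix $x^*\in C$ and $s\in(0,1)$, and put $\Gamma x=\phi^{-1}((1-s)\phi(x)+s\phi(x^*))$. Let $\Omega\subset C$ be convex and lie within distance $\delta$ of $x^*$. On $\Omega$, the mapping $v=(\Gamma-I)/s$ is bounded by $\kappa\delta$ and is $(1+\beta\kappa\delta)$-Lipschitz.*

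*Proof.* The bound is immediate from (C1). For $x,y,y'\in C$, compare the values of $\phi$ at $x+t(y-x)$ and $x+t(y'-x)$ as $t\downarrow0$. This shows that $\|\phi'(x)\xi\|\ge\|\xi\|$ on $\mathbb R_+(C-C)$, which is a linear subspace.

Let $x,x'\in\Omega$, $\xi=x'-x$, and $\xi'=\Gamma x'-\Gamma x$. Since $\Gamma$ is $\kappa$-Lipschitz, Taylor's formula gives
$$\phi'(\Gamma x)\xi'=(1-s)\phi'(x)\xi+O(\|\xi\|^2),$$
uniformly on $\Omega$. Therefore
$$\|\xi'-(1-s)\xi\|\le\beta\|\Gamma x-x\|\|\xi\|+O(\|\xi\|^2)\le s\beta\kappa\delta\|\xi\|+O(\|\xi\|^2).$$
Subdividing the segment from $x$ to $x'$ removes the error term. □

Let $\gamma_i=4^{-i}\binom{2i}{i}\in(0,1]$ be the Taylor coefficients of $(1-z)^{-1/2}$.

**Lemma 3.** *Let $X$ be a real Hilbert space and let $T:X\to X$ be $\frac12$-Lipschitz. Let $A\ge\max\{1,\|T0\|\}$ and $\eta=1/(24A^2)$. Suppose that, for $t=1,\dots,N$,*
$$w^t=-\eta\sum_{i=1}^{t-1}\gamma_{t-i}G^i,\qquad\|G^t\|\le A,\qquad\langle G^t,w^t-Tw^t\rangle\ge\frac18.$$
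*Then $N\le\eta^{-8}$.*

*Proof.* For a finitely supported sequence $\xi=(\xi^t)_{t\in\mathbb Z}$ in $X$, put $\hat\xi(z)=\sum_t\xi^tz^t$ and
$$|\xi|^2=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\vartheta}|^{1/2}\|\hat\xi(e^{i\vartheta})\|^2\,d\vartheta.$$
By the binomial series, $|1-e^{i\vartheta}|^{1/2}=2^{1/4}(1-\cos\vartheta)^{1/4}$ is a nonnegative combination of the functions $1-\cos^j\vartheta$. Each of these is a nonnegative combination of the functions $|1-e^{il\vartheta}|^2$. Hence there are $c_l\ge0$ with
$$|\xi|^2=\sum_{l\ge1}c_l\sum_t\|\xi^t-\xi^{t-l}\|^2.\tag{7}$$
Let $\mathcal K$ be convolution with the Taylor coefficients of $(1-z)^{1/2}$. On the unit circle, $|\arg(1-z)^{1/2}|\le\pi/4$. Parseval's identity therefore gives
$$\langle\mathcal K\xi,\xi\rangle\ge|\xi|^2/\sqrt2,\qquad\langle\mathcal K\xi,\chi\rangle\le|\xi||\chi|.\tag{8}$$

Set $\xi^t=w^t-\eta G^t$ and $\chi^t=T\xi^t$ for $1\le t\le N$, and extend both sequences by zero. For these $t$ we have $(\mathcal K\xi)^t=-\eta G^t$ and
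$$\langle G^t,\xi^t-\chi^t\rangle\ge\tfrac18-\tfrac32\eta A^2=\tfrac1{16}.$$
We can write $\chi=(T\xi^t-T0)_t+\mathbf 1_{[1,N]}T0$. By (7), the first term has norm at most $|\xi|/2$. By Hölder's inequality, $|\mathbf 1_{[1,N]}|^2\le N^{3/4}2^{1/4}$. Since $1/\sqrt2-1/2>1/5$, (8) yields
$$\frac{\eta N}{16}\le\langle\mathcal K\xi,\chi-\xi\rangle\le-\frac{|\xi|^2}5+A(2N^3)^{1/8}|\xi|\le\frac32A^2N^{3/4}.$$
Thus $N^{1/4}\le\eta^{-2}$. □

The last lemma is the local solver. It returns either a small residual or a function that cuts off a ball of fixed radius.

**Lemma 4.** *Suppose that $\beta\le1/100$, and let $p\in C$ and $r>0$. With $O(1+L/r)$ queries one can find $y\in C$ and $a\in\mathcal Ry$ such that $\|y-p\|\le1.05$ and one of the following holds:*

(a) $\|a\|\le r/2$;

(b) *$\|a\|>r/2$, and $F=\Theta(y,\cdot)/\|a\|$ satisfies $F(z)+\|z-p\|^2\ge\frac12$ for all $z\in C$.*

*Proof.* We maintain $y\in C$, $a\in\mathcal Ry$, and $\lambda>0$ with
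$$\|a+\lambda(y-p)\|\le\lambda/10.\tag{9}$$
Start with the least $\lambda\ge10L$ for which $y=P_C(p-V(p)/\lambda)$ satisfies $\|y-p\|\le1$. Put $a=V(y)-V(p)+\lambda(p-y)$. Then (9) holds, and $\|y-p\|=1$ if $\lambda>10L$.

Let $h=1/(55L)$. As long as $\|y-p\|<1$ and $\|a\|>r/2$, define
$$\lambda^+=\frac{\lambda}{1+h\lambda/100},\qquad U=V+\lambda^+(\cdot-p),\qquad e=a+\lambda^+(y-p),$$
$$z=P_C(y-he),\qquad y^+=P_C(y-hU(z)),\qquad\xi=U(y^+)-U(z),$$
$$e^+=\xi+(y-y^+)/h,\qquad a^+=e^+-\lambda^+(y^+-p)\in\mathcal Ry^+,$$
and pass to $(y^+,a^+,\lambda^+)$. During this loop $\lambda\le10L$, so $h\lambda\le2/11$ and $hU$ is $\frac15$-Lipschitz. By (9),
$$\|e\|\le\frac{\lambda^+}{10}(1+0.11h\lambda)\le\frac{\lambda^+}5.\tag{10}$$

Since $y=P_C(y+h(e-U(y)))$ and $\|z-y\|\le h\|e\|$, we have $\|y^+-y\|\le1.2h\|e\|\le0.05$. It follows that $\|\xi\|\le0.44\|e\|$, $\|e^+\|\le2\|e\|$, and $\|a\|+\|a^+\|\le3\lambda^+$.

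Put $\delta=e^+-e$. Then $\|y^+-z\|\le\|y^+-y+he\|=h\|\delta-\xi\|$, which gives $\|\xi\|\le\|\delta\|/4$. By (6),
$$\langle\delta,y^+-y\rangle\ge\tfrac12\lambda^+\|y^+-y\|^2.$$
Substituting $y^+-y=-h(e^+-\xi)$, we obtain
$$\begin{aligned}\|e\|^2&\ge\|e^+\|^2+\|\delta\|^2-2\langle\delta,\xi\rangle+h\lambda^+\|e^+-\xi\|^2\\&\ge\|e^+\|^2+\tfrac12\|\delta\|^2+h\lambda^+\left(\tfrac12\|e^+\|^2-\|\xi\|^2\right)\ge\left(1+\tfrac12h\lambda^+\right)\|e^+\|^2.\end{aligned}$$
Because $(1+0.11h\lambda)^2\le1+\frac12h\lambda^+$, this and (10) show that (9) is preserved.

Each pass increases $1/\lambda$ by $h/100$, and a pass requires $r/2<\|a\|\le1.1\lambda$. So there are $O(1+L/r)$ passes. If (a) fails at the end, then $1\le\|y-p\|\le1.05$, and (9) gives $\langle a,p-y\rangle\ge\frac9{11}\|a\|$. For $z\in C$ and $t=\|z-p\|$, (5) now yields
$$F(z)+t^2\ge\frac9{11}-t-\frac{(t+1.05)^2}{100}+t^2\ge\frac12.\qquad\square$$

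## 3. Main Results

Assume (C1)–(C3), and let $x^*$ be a solution of (1). We first describe one stage, which halves the residual. Its input is a point $x\in C$ and numbers $r,d>0$ such that
$$\operatorname{dist}(0,\mathcal Rx)\le r,\qquad\Theta(y,x)<0\ \text{ for all }y\in C\text{ with }\|y-x\|>d.\tag{11}$$
Since $\Theta(x^*,x)\ge0$, this implies $\|x^*-x\|\le d$.

Let $\rho=\min\{d/4,1/(100\beta)\}$. Replace $C$, $\phi$, and $\Theta$ by $C/\rho$, $\phi(\rho\,\cdot)/\rho$, and $\Theta(\rho\,\cdot,\rho\,\cdot)$. The constants $\beta,d,L,r$ become $\rho\beta,\,d/\rho,\,\rho^2L,\,\rho r$. We may therefore describe the stage with $\beta\le1/100$ and $d\ge4$. In these units, set
$$m=\kappa d,\qquad S=\lceil\log(8m)\rceil,\qquad A=40m^2e^{4mS},\qquad\eta=\frac1{24A^2},$$
$$N=\lfloor\eta^{-8}\rfloor+1,\qquad s=\frac1{\lceil9A^2N^2\rceil},\qquad J=\frac Ss,\qquad\lambda_j=Ae^{-4msj}.$$
Note that $m\ge4$ and $\lambda_j\ge40m^2$ for $0\le j\le J$.

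**Algorithm 5.** For $t=1,2,\dots$, perform the following round.

1. Put $w=w^t=-\eta\sum_{i<t}\gamma_{t-i}G^i\in H^J$. Define $p_0=x$ and $p_j=p_{j-1}+sw_j$. Let $k$ be the first index with $\|p_k-x\|>d+3$, or $k=J$ if there is none.

2. Apply Lemma 4 at $P_Cp_k$. In case (a), return $(y,a)$ and stop. In case (b), put $E_j(z)=F(z)+\lambda_j\|z-p_j\|^2$ and $L'=2L/r+2A$.

3. Put $q_0=x$. For $j=1,2,\dots$, start from $z=q_{j-1}$ and iterate
$$z^+=P_C\big(z-\nabla E_j(z)/L'\big),\qquad g=\nabla E_j(z^+)-\nabla E_j(z)+L'(z-z^+)$$
until $\|g\|\le s$. Let $q_j$ be the last $z^+$. Stop at the first index $j=l$ for which
$$E_l(q_l)\ge(1-s)^l\max\{F(x),0\}+\tfrac14.\tag{12}$$

4. Put $G^t_j=2A(1-s)^{l-j}(p_{j-1}-q_{j-1})$ for $j\le l$, and $G_j^t=0$ for $j>l$.

**Theorem 6.** *Assume that (C1)–(C3) hold and that (1) has a solution $x^*$. For $D$ as below, put $m=\kappa\max\{4,100\beta D\}$. There is an absolute constant $c$ for which repeated use of Algorithm 5 achieves the following.*

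(a) *Suppose that $\operatorname{diam}C\le D$ and $0<\varepsilon\le LD$. After at most*
$$m^{cm}\,\frac{LD}{\varepsilon}$$
*queries, it returns $x\in C$ and $a\in\mathcal Rx$ with $\|a\|\le\varepsilon$. In particular, $\Theta(x,y)\ge-\kappa D\varepsilon$ for all $y\in C$.*

(b) *Suppose that $\Theta$ is $\mu$-strongly monotone, with $C$ possibly unbounded. Let $x_0\in C$ and $D=\kappa\|V(x_0)\|/\mu$. For every $i\ge1$, after at most $m^{cm}(1+\kappa L/\mu)\,i$ queries, it returns $x_i$ with $\|x_i-x^*\|\le2^{-i}D$. Here the Lipschitz condition on $\nabla_2\Theta(x,\cdot)$ is needed only for $\|x-x_0\|\le5D$.*

*Proof.* We first analyze one stage, in the rescaled units and with $m=\kappa d$. Give $H^J$ the inner product
$$\langle w,w'\rangle_*=s\sum_{j=1}^Je^{-4msj}\langle w_j,w_j'\rangle.$$
The weights $se^{-4msj}$ have sum at most $1/(4m)$.

We begin with the contraction to which Lemma 3 will be applied. Let $\Omega=\{z\in C:\|z-x\|\le2d\}$, which lies within $3d$ of $x^*$. Take $v$ from Lemma 2 and extend it to $H$ as $v\circ P_\Omega$. Then $\|v\|\le3m$, and $v$ has Lipschitz constant $1+0.03m\le m$. Define $T:H^J\to H^J$ by
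$$(Tw)_j=v\Big(x+s\sum_{i<j}w_i\Big).$$
We have $\|T0\|_*\le3m\le A$ and
$$e^{-2msj}\|(Tw-Tw')_j\|\le ms\sum_{i<j}e^{-2ms(j-i)}\,e^{-2msi}\|w_i-w_i'\|.$$
Since $ms\sum_{i\ge1}e^{-2msi}\le\frac12$, Young's inequality shows that $T$ is $\frac12$-Lipschitz. This mapping is unknown to the algorithm and is the same in all rounds.

We claim that every round $t\le N$ that does not stop is well defined and satisfies
$$\|G^t\|_*\le A,\qquad\langle G^t,w^t-Tw^t\rangle_*\ge\tfrac18.\tag{13}$$
Suppose that this holds for the earlier rounds. Then $\|w\|_*\le\eta AN$. As $e^{4mS}\le A$, it follows that
$$s\sum_j\|w_j\|^2\le N^2,\qquad s\|w_j\|\le\sqrt s\,N\le\frac1{3A}.\tag{14}$$
In particular, $\|p_j-x\|\le d+4\le2d$ for $j\le k$.

*The function $F$.* Monotonicity gives $F(x^*)\le0$. If $\|y-x\|>d$, then $F(x)<0$ by (11). Otherwise (4) gives $\Theta(y,x)\le-\Theta(x,y)\le\kappa rd$. In either case $F(x)\le2m$. Also $\|z-P_Cp_k\|\le\|z-p_k\|$ for $z\in C$, so Lemma 4 gives
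$$F(z)+\|z-p_k\|^2\ge\tfrac12,\qquad E_k(z)\ge\tfrac12+(\lambda_k-1)\operatorname{dist}(p_k,C)^2,\quad z\in C.\tag{15}$$

We deduce that (12) holds at $l=k$ for any $q_k\in C$. There are three cases.

- If $k=J$, then $(1-s)^J2m\le2me^{-S}\le\frac14$.
- If $\operatorname{dist}(p_k,C)\ge1$, then $E_k\ge\frac12+2m$ on $C$.
- Otherwise $\|y-x\|>d+3-1-1.05>d$, so $F(x)<0$.

Hence item 3 ends with $l\le k$, provided that its inner loops terminate.

*The inner loops.* For $j\le k$ we have $\|p_j-p_k\|\le4m$, so (15) implies
$$E_j(z)\ge(\lambda_j-2)\|z-p_j\|^2-32m^2,\quad z\in C.\tag{16}$$
Thus $E_j(z)\le4m$ forces $\|z-p_j\|\le1$.

Suppose that item 3 reaches the index $j$. Then $E_{j-1}(q_{j-1})\le2m+\frac14$, and so $\|q_{j-1}-p_{j-1}\|\le1$. By (14),
$$E_j(q_{j-1})\le E_{j-1}(q_{j-1})+3As\|w_j\|\le4m.$$
The gradient of $E_j$ is $L'$-Lipschitz. Each projected gradient step therefore lowers $E_j$ by at least $\frac{L'}2\|z^+-z\|^2\ge\|g\|^2/(8L')$. By (16), the loop ends after $O(m^2L'/s^2)$ steps, with $\|q_j-p_j\|\le1$.

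The vector $g-2\lambda_j(q_j-p_j)$ belongs to $\nabla F(q_j)+N_C(q_j)$ and has norm at most $3\lambda_j$. Applying (5) to $F$, we obtain, for every $z\in C$,
$$E_j(z)\ge E_j(q_j)+\langle g,z-q_j\rangle+0.97\lambda_j\|z-q_j\|^2\ge E_j(q_j)-\frac{s^2}4.\tag{17}$$

*The inequalities (13).* Put $u=w-Tw$ and $b_j=p_{j-1}-q_{j-1}$. For $j\le l$ we have $\|b_j\|\le1$, which gives $\|G^t\|_*^2\le4A^2/(4m)\le A^2$.

Moreover, $\|q_{j-1}-x\|\le d+4$, so $q_{j-1}\in\Omega$. The point
$$z=\Gamma q_{j-1}=q_{j-1}+sv(q_{j-1})$$
therefore lies in $C$. Convexity of $F\circ\phi^{-1}$ and $F(x^*)\le0$ give $F(z)\le(1-s)F(q_{j-1})$. Also,
$$p_j-z=b_j+su_j+s\big(v(p_{j-1})-v(q_{j-1})\big).$$
Since $v$ is $m$-Lipschitz and $sm\le\frac12$,
$$\|p_j-z\|^2\le(1+3sm)\|b_j\|^2+2s\langle b_j,u_j\rangle+2s^2\|u_j\|^2.$$
The weights satisfy $\lambda_j(1+3sm)\le\lambda_{j-1}e^{-sm}\le(1-s)\lambda_{j-1}$. Inserting this $z$ in (17) yields
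$$E_j(q_j)\le(1-s)E_{j-1}(q_{j-1})+2s\lambda_j\langle b_j,u_j\rangle+2s^2A\|u_j\|^2+\frac{s^2}4.\tag{18}$$

Iterate (18) from $E_0(q_0)=F(x)$ and use (12). We get
$$\frac14\le\langle G^t,u\rangle_*+2s^2A\sum_j\|u_j\|^2+\frac{Ss}4.$$
By (14), $s\sum_j\|u_j\|^2\le(N+3m\sqrt S)^2\le4N^2$. The last two terms are thus at most $9sAN^2\le1/A\le\frac18$. This proves (13).

By Lemma 3, the stage stops within $N$ rounds. The numbers $N$, $J$, and $1/s$ are bounded by absolute powers of $A=m^{O(m)}$. In the original units, the stage therefore returns a residual at most $r/2$ after
$$m^{O(m)}(1+Ld/r)\tag{19}$$
queries, where $m=\kappa\max\{4,100\beta d\}$. Every point $y$ produced in item 2 lies within $3d$ of $x$.

*Proof of (a).* Take any $x_0\in C$ and put $x=P_C(x_0-V(x_0)/L)$. The vector $V(x)-V(x_0)+L(x_0-x)$ belongs to $\mathcal Rx$ and has norm at most $2LD$. With $d=D$, the second condition in (11) is vacuous. Run stages with $r=2LD,\ LD,\ LD/2,\dots$ as long as $r>\varepsilon$. Summing (19) gives the bound. The last assertion is (4).

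*Proof of (b).* If $\operatorname{dist}(0,\mathcal Rx)\le r$, then (4) gives
$$\Theta(y,x)\le\kappa r\|y-x\|-\mu\|y-x\|^2.$$
So (11) holds with $d=\kappa r/\mu$. Run stages with $r=2^{-i}\|V(x_0)\|$, $i=0,1,\dots$. Then $\|x_i-x^*\|\le2^{-i}D$, and (19) gives the count. All points $y$ of item 2 lie within $5D$ of $x_0$. This completes the proof. □

The order $LD/\varepsilon$ in (a) cannot be improved. For $\phi=I$ and $\Theta(x,y)=\langle\mathbb Bx,y-x\rangle$, a query reveals only $\mathbb Bx$. By [17], deterministic first-order methods need on the order of $LD^2/\delta$ evaluations to reach gap $\delta$ for smooth convex–concave saddle problems in high dimension. A residual $\varepsilon$ gives gap at most $D\varepsilon$.

We now return to the problem of [3].

**Corollary 7.** *Let $C$ be bounded. Let $\Theta_1$ and $\Theta_2(x,y)=\langle\mathbb Bx,\phi(y)-\phi(x)\rangle$ satisfy (C1)–(C3) with the same $\phi$, where $\mathbb B$ is $\zeta$-inverse strongly $\phi$-monotone. Suppose that the two problems have a common solution $x^*$. As $\delta\downarrow0$, $O(\delta^{-3})$ queries of $\Theta_1$ and $\Theta_2$ produce $x\in C$ with*
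$$\inf_{y\in C}\Theta_i(x,y)\ge-O(\delta),\qquad i=1,2.$$
*The constants depend only on $\kappa,\beta,L,\zeta,\|\mathbb Bx^*\|$, and $D=\operatorname{diam}C$.*

*Proof.* Apply Theorem 6(a) to $\Theta_1+\delta\Theta_2$ with $\varepsilon=\delta^3$. This gives
$$\Theta_1(x,y)+\delta\Theta_2(x,y)\ge-\kappa D\delta^3,\quad\forall y\in C.$$
Since $\|\mathbb Bx\|\le\|\mathbb Bx^*\|+\kappa D/\zeta$, the assertion for $\Theta_1$ follows. Now take $y=x^*$. As $\Theta_1(x,x^*)\le0$ and $x^*$ solves (2),
$$\zeta\|\mathbb Bx-\mathbb Bx^*\|^2\le\langle\mathbb Bx,\phi(x)-\phi(x^*)\rangle\le\kappa D\delta^2.$$
Hence $\Theta_2(x,y)\ge\langle\mathbb Bx-\mathbb Bx^*,\phi(y)-\phi(x^*)\rangle-\kappa D\delta^2\ge-O(\delta)$. □

Finally, we check that the queries with $x\ne y$ cannot be dispensed with. For (2), the diagonal operator is $V(x)=\phi'(x)^{\mathsf T}\mathbb Bx$.

**Proposition 8.** *There are absolute constants $K,c>0$ with the following property. For each $n\ge5$ there is a random pair of smooth mappings $\phi,\mathbb B:\mathbb R^n\to\mathbb R^n$ such that:*

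(a) *$\phi$ is strongly monotone and onto, and satisfies (C1) with $\kappa=\beta=K$;*

(b) *$\mathbb B$ and $V$ are $K$-Lipschitz, $\|\mathbb B0\|\le K$, and $\langle\mathbb Bx-\mathbb By,\phi(x)-\phi(y)\rangle\ge c\|x-y\|^2$;*

(c) *any randomized algorithm that evaluates only $V$, at $N$ points, outputs $x$ with $\|V(x)\|<4$ with probability at most $6(N+1)e^{-c(n-1)}$.*

By (a) and (b), Theorem 6(b) solves the same instances to accuracy $\varepsilon\le\frac12$ with $O(\log(1/\varepsilon))$ queries of $\Theta$, uniformly in $n$.

*Proof.* Write $X=(x,u)\in\mathbb R^{n-3}\times\mathbb R^3$, with $u=(u_1,u_2)\in\mathbb R\times\mathbb C$. Fix a unit vector $e\in\mathbb R^{n-3}$, and put $t=\langle x,e\rangle$ and $\varrho=(1+\|X\|^2)^{1/2}$. We construct an instance for which $V=V_0:=-4\varrho(e,0)$ on a region $\{\|u\|<\eta\varrho\}$. We call such a region a cone. All constants below, including the apertures $\eta$, are independent of $n$.

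Say that a smooth mapping $f$ has *order $k$* if $\|f^{(j)}\|\le C_j\varrho^{k-j}$ for all $j\ge0$. Orders add under products. A strict positivity bound for an order 0 quantity on $\{u=0\}$ extends to a cone.

We use a gluing observation. Let $f_0$ have order 1 on a cone and $f_1$ have order 1 on $\mathbb R^n$, with $f_0=f_1$ on $\{u=0\}$. Suppose that $\langle f_i'\xi,Q\xi\rangle\ge c\|\xi\|^2$ for a bounded matrix field $Q$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 near 0, of small support, and with $\sup_{\tau>0}|\tau\chi'(\tau)|$ small. Put
$$f=f_1+\chi(\|u\|/\varrho)(f_0-f_1).$$
Since $\|f_0-f_1\|=O(\|u\|)$, the term of $f'$ containing $\chi'$ is small. Thus $f$ has order 1, equals $f_0$ on a smaller cone, and satisfies the same inequality with $c/2$.

Define
$$M(x,u)=\big(x-2u_1e,\ 4u_1+2t,\ (1+i)u_2\big),\qquad\alpha=(5\varrho^2+4t\varrho)^{1/2},\qquad\sigma=(\varrho,\alpha^{1-2i}).$$
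Then $\langle MX,X\rangle\ge\|X\|^2$ and $\varrho\le\alpha\le3\varrho$, and $\sigma$ has order 1. On $\{u=0\}$, put $b=(b_1,b_2)=M(x,\sigma)$ and $P=\partial_x\sigma$. Both $\|b_1\|$ and $\|b_2\|$ are comparable to $\varrho$. As $\operatorname{Re}[(1-i)(1-2i)]=-1$,
$$b_1+P^{\mathsf T}b_2=x-2\varrho e+(4\varrho+2t)\nabla\varrho-\alpha\nabla\alpha=-4\varrho e.\tag{20}$$
Put $\omega=\langle b_1,-4\varrho e\rangle/\|b_1\|^2\ge4/9$, $\tau=\|b_1\|/\|b_2\|$, $h=Pb_1$, and
$$W=\begin{pmatrix}I&-P^{\mathsf T}-2b_1b_2^{\mathsf T}/\|b_2\|^2\\P&(1+\omega)\tau^2I+(b_2h^{\mathsf T}-hb_2^{\mathsf T})/\|b_2\|^2\end{pmatrix}.$$
By (20), $\langle h,b_2\rangle=(\omega-1)\|b_1\|^2$. Direct multiplication then gives
$$W^{\mathsf T}b=V_0,\qquad\langle W\xi,\xi\rangle\ge(\|\xi_1\|-\tau\|\xi_2\|)^2+\omega\tau^2\|\xi_2\|^2\ge c\|\xi\|^2.$$

With $W$ and $b$ evaluated at $(x,0)$, define on a cone
$$\phi_0(X)=(x,\sigma(x,0))+W(0,u)-K_0\|u\|^2\frac b{\|b\|^2},\qquad\mathbb B_0=(\phi_0')^{-\mathsf T}V_0.$$
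On $\{u=0\}$ we have $\phi_0'=W$ and $\mathbb B_0=b=M\phi_0$. Differentiating $V_0=(\phi_0')^{\mathsf T}\mathbb B_0$ there gives
$$\langle\mathbb B_0'\xi,\phi_0'\xi\rangle=\langle V_0'\xi,\xi\rangle-\langle b,\phi_0''(\xi,\xi)\rangle=q(\xi)+2K_0\|\xi_2\|^2,$$
where $q$ is a bounded quadratic form independent of $K_0$. If $\xi_2=0$, then $\mathbb B_0'\xi=MW\xi$, so $q(\xi)\ge\|\xi_1\|^2$. Hence, for large $K_0$, the left side is at least $\|\xi\|^2/4$ on a cone.

For large $K_1$, the mapping $\phi_1(X)=(x,K_1u+\sigma(X))$ is strongly monotone. Glue $\phi_0$ to $\phi_1$ with $Q=I$ to obtain $\phi$. It is strongly monotone and of order 1, and hence onto. Next glue $\mathbb B_0$ to $M\phi$ with $Q=\phi'$ to obtain $\mathbb B$. The Jacobian of $\mathbb B\circ\phi^{-1}$ is uniformly positive definite, and $V$ has order 1. After multiplying $\phi$ and dividing $\mathbb B$ by the same constant, (a) and (b) hold. Also, $V=V_0$ on a cone.

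Finally, conjugate the instance by a uniformly random orthogonal map fixing $(e,0)$. This leaves $V_0$ unchanged. A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ exceeds $\tau$ with probability at most $e^{-(n-1)\tau^2/2}$ [18]. So a fixed point lies outside the rotated cone with probability at most $6e^{-(n-1)\eta^2/6}$. Fix the random choices of the algorithm and run it with the answers $V_0$. If its $N$ queries and its output all lie in the rotated cone, the true run is identical, and the output has $\|V\|=4\varrho\ge4$. A union bound proves (c). □
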